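# ON NONSMOOTH FUNCTIONS WITHOUT DOUBLE TANGENTS

Claude

*Autonomous unpublished manuscript*

Let $f$ be locally Lipschitz on an open convex subset of a normed space of dimension at least two. If no two distinct points have Clarke subgradients which both vanish on the direction joining them, then $f$ or $-f$ is strictly pseudoconvex. No monotonicity is assumed. In finite dimensions only linearly dependent subgradients need be tested, provided that $f$ has a local minimum on some hyperplane. Versions for continuous functions are also proved.

## 1. Introduction

Let $C$ be a nonempty open convex subset of a real topological vector space $X$ of dimension at least two, and let $f:C\to\mathbb R$. By a line, a plane or a hyperplane we mean the nonempty intersection of such a flat with $C$. Write

$$f'_+(x,v)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}.$$

We call $f$

(i) quasiconvex if $f(z)\le\max\{f(x),f(y)\}$ whenever $x\ne y$ and $z\in(x,y)$;

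(ii) strictly quasiconvex if this inequality is always strict;

(iii) pseudoconvex if $f'_+(y,x-y)<0$ whenever $f(x)<f(y)$;

(iv) strictly pseudoconvex if $f'_+(y,x-y)<0$ whenever $x\neq y$ and $f(x)\le f(y)$.

The last two notions are those of Ortega and Rheinboldt [14]. Luc [13, Theorem 2.2] proved that a Lipschitz function on an open convex subset of a Banach space is strictly pseudoconvex if its Clarke subdifferential $\partial f$ is strictly quasimonotone, that is, if

$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}<0 \tag{1}$$

for all $x\ne y$, $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$. This condition is also known as strict pseudomonotonicity [12].

Penot and Quang [15] and Aussel [1] later related pseudomonotonicity to a subdifferential notion of pseudoconvexity, for lower semicontinuous functions which are continuous along segments. Subdifferential characterisations of strict quasiconvexity were obtained in [7] for locally Lipschitz functions and in [6] for continuous ones. Tests along lines can be found in [8, 11]. All these criteria prescribe a sign, or a type of extremum, throughout the domain.

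The aim of this paper is to show that such a prescription is unnecessary. For a locally Lipschitz function on a normed space it is enough to exclude, for distinct nearby points, the single case

$$\langle x^*,y-x\rangle=\langle y^*,x-y\rangle=0. \tag{2}$$

Then (1) holds on all of $C$ for $f$ or for $-f$, and that function is strictly pseudoconvex (Theorem 2.3). If $X=\mathbb R^n$ and $f$ has a local minimum on one hyperplane, then (2) need be excluded only for linearly dependent $x^*$ and $y^*$ (Theorem 2.5). We prove both theorems for continuous functions, expressing (2) by a directional derivative. In Section 3 the same method gives a necessary and sufficient condition for (iv), for functions which are merely continuous on lines.

The closest earlier result of this kind known to us concerns convexity. Ball [2] showed that a $C^1$ function on an open convex subset of $\mathbb R^n$ is strictly convex if and only if its gradient is locally injective and its graph has a local supporting hyperplane from below at one point. See [9] for Lipschitz functions on bounded level sets, and [10] for a Morse theoretic proof of Ball's theorem. Ball's theorem suggested Theorem 2.5, which contains its sufficiency part.

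## 2. Subdifferential and double tangents

We start with a geometric fact which involves no derivatives. Call a line $L$ a *valley* of $f$ if $f$ is continuous on $L$, is constant on a compact interval of $L$ (possibly a point), and increases strictly as one moves away from that interval in either direction. The interval is the *bottom* of the valley. A valley of $-f$ is a *ridge* of $f$, and its bottom is the *top* of the ridge.

LEMMA 2.1. *Assume that $f$ is continuous on every line, and that every line on which $f$ is not strictly monotone is a valley or a ridge. Then $f$ has a valley or a ridge, but not both.*

PROOF: Suppose first that $X=\mathbb R^2$. We begin by showing that $f$ is continuous (for quasiconvex functions this is known; see [5]). If it is not, then after a translation and possibly a change of sign there are $\varepsilon>0$ and $z_k\to0\in C$ with $f(z_k)>f(0)+\varepsilon$ and $z_k/|z_k|\to e$. Fix $w\in C\setminus\mathbb Re$ and write $z_k=s_ke+t_kw$. Then $s_k>0$ for large $k$, $s_k\to0$ and $t_k/s_k\to0$. Put

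$$\tau_k^\pm=\frac{\pm s_k-t_k}{1-t_k\pm s_k},\qquad p_k^\pm=z_k+\tau_k^\pm(w-z_k)=(1-\tau_k^\pm)s_k(e\pm w).$$

For large $k$ we have $\tau_k^-<0<\tau_k^+<1$, so $p_k^-,z_k,p_k^+,w$ lie on a line in this order. The points $p_k^\pm$ tend to $0$ along two fixed lines, whence $f(p_k^\pm)\to f(0)$. Thus $f(z_k)>\max\{f(p_k^-),f(p_k^+)\}$ for large $k$. The line through these points must be a ridge, and therefore $f(w)\le f(p_k^+)$. In the limit, $f(w)\le f(0)$ for every $w\in C\setminus\mathbb Re$. Hence all the $z_k$ lie in $\mathbb Re$, contrary to the continuity of $f$ on that line.

Call $(a,b)$ a *level pair* if $a\ne b$ and $f(a)=f(b)$. Every $c\in C$ is the midpoint of arbitrarily short level pairs, because the odd continuous function $u\mapsto f(c+u)-f(c-u)$ has a zero on every small circle about $0$. The line through a level pair is a valley or a ridge, and we call this the *type* of the pair. It is a valley exactly when $f(a+\tau(b-a))>f(a)$ for some $\tau\notin[0,1]$. It is a ridge exactly when the opposite strict inequality holds for some such $\tau$. Both conditions are open, so the type is locally constant on the set of level pairs.

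We claim that each $x\in C$ has a neighbourhood in which all level pairs have the same type. There are two cases.

Assume that $f$ is strictly monotone near $x$ on some line through $x$. Choose affine coordinates $(s,t)$ with origin $x$ in which $f(0,\cdot)$ is strictly increasing on $[-2\delta,2\delta]$. By continuity there are $\eta>0$ and an open interval $J$ containing $f(x)$ such that

$$f(s,-2\delta)<f(s,-\delta)<\mu<f(s,\delta)<f(s,2\delta)\qquad(|s|<\eta,\ \mu\in J).$$

Whichever of the three permitted shapes $f(s,\cdot)$ has, these inequalities make it strictly increasing on $[-\delta,\delta]$. So the equation $f(s,t)=\mu$ has a unique solution $t=q(s,\mu)$ in this interval, and $q$ is continuous. The level pairs

$$\big((s_1,q(s_1,\mu)),\,(s_2,q(s_2,\mu))\big),\qquad-\eta<s_1<s_2<\eta,\quad\mu\in J,$$

form a connected family and hence have one type. Up to order, they include all level pairs sufficiently near $x$.

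In the remaining case, on every line through $x$ the point $x$ belongs to the bottom of a valley or to the top of a ridge. Consider the directions of those lines through $x$ on which $f$ takes a value above $f(x)$, and the directions of those on which it takes a value below $f(x)$. These are disjoint open sets covering the unit circle, so one of them, say the first, is the whole circle. Suppose that $(a_k,b_k)\to(x,x)$ are level pairs of ridge type. We may assume that $v_k=(b_k-a_k)/|b_k-a_k|\to v$. Choose $t$ with $f(x+tv)>f(x)$. For large $k$ the point $a_k+tv_k$ lies outside $[a_k,b_k]$ and $f(a_k+tv_k)>f(a_k)$, which is impossible on a ridge. This proves the claim.

Every nonempty open subset of $C$ contains level pairs, and $C$ is connected. So the type given by the claim does not depend on $x$. A valley contains level pairs arbitrarily near any point of its bottom, and a ridge does so near any point of its top. Hence valleys and ridges cannot both occur. One of them does occur, since level pairs exist.

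Now let $X$ be arbitrary. The result just proved applies in every plane, so there is a valley or a ridge. Suppose that $L_1$ is a valley and $L_2$ is a ridge. Take $c\in L_2$ and a plane containing $L_1$ and $c$. This plane contains no ridge, so a level pair in it with midpoint $c$ determines a valley through $c$. That valley and $L_2$ lie in a common plane, a contradiction. □

For the rest of this section $X$ is a normed space and $f$ is continuous. Following Rockafellar [16], we use the derivative

$$f^0(x,v)=\limsup_{y\to x,\ u\to v,\ t\downarrow0}\frac{f(y+tu)-f(y)}{t}\in[-\infty,+\infty].$$

It is upper semicontinuous in $(x,v)$ and positively homogeneous in $v$. Moreover $f^0\ge f'_+$ and $(-f)^0(x,v)=f^0(x,-v)$. Splitting the difference quotient in two gives, for real $\alpha$ and $\beta$,

$$f^0(x,v)<\alpha,\quad f^0(x,w)<\beta\quad\Longrightarrow\quad f^0(x,v+w)<\alpha+\beta. \tag{3}$$

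Consequently

$$K(x)=\{v\in X:f^0(x,v)<0\}$$

is an open convex cone, possibly empty, which does not contain $0$. If $v\in K(x)$, then $t\mapsto f(x+tv)$ is strictly decreasing near $t=0$.

For a linear subspace $E$ of $X$, we say that $x+E$ is *tangent* at $x$ if $E\cap K(x)=\emptyset$. This notion is the same for $f$ and $-f$. A flat is tangent at every local extremum of the restriction of $f$ to it.

When $f$ is locally Lipschitz, $f^0$ is Clarke's derivative and $\partial f(x)=\{x^*\in X':\langle x^*,\cdot\rangle\le f^0(x,\cdot)\}$ (see [4]). By the Hahn–Banach theorem, $x+E$ is then tangent at $x$ if and only if some $x^*\in\partial f(x)$ vanishes on $E$. Thus (2) holds for some pair of subgradients precisely when the line through $x$ and $y$ is tangent at both points.

Denote by $T(L)$ the set of points at which a line $L$ is tangent.

LEMMA 2.2. *Assume that for every line $L$ the set $T(L)$ is compact and $f$ is constant on it. Then each line $L$ is of one of three kinds: $T(L)=\emptyset$ and $f$ is strictly monotone on $L$; or $L$ is a valley with bottom $T(L)$; or $L$ is a ridge with top $T(L)$.*

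*If in addition $f$ has no ridge, then $x-y\in K(y)$ whenever $x\ne y$, $f(x)\le f(y)$ and $y$ does not minimise $f$ on the line through $x$ and $y$.*

PROOF: Let $L$ have direction $v$. At each $z\in L\setminus T(L)$ exactly one of $v,-v$ belongs to $K(z)$, and each alternative is open in $z$. Hence $f$ is strictly monotone on every component of $L\setminus T(L)$. Since $f$ is constant on $T(L)$, no component has both end points in $T(L)$. So $T(L)$ is empty or a compact interval. In particular, every line is a valley, a ridge, or a line on which $f$ is monotone.

To prove the first assertion we must exclude the case in which $T(L)$ contains a point $x$ and $f$ increases in the direction $v$ on both components of $L\setminus T(L)$. In that case there are $r_1,r_2>0$ with

$$f(x-r_1v)<f(x)<f(x+r_2v). \tag{4}$$

Suppose that $K(x)=\emptyset$. Then every line through $x$ is tangent at $x$, so $f$ is monotone and nonconstant on each ray from $x$. The directions of the rays on which $f$ rises above $f(x)$, and the directions of those on which it falls below $f(x)$, are disjoint open sets covering $X\setminus\{0\}$. Both are nonempty by (4). This is impossible, since $X\setminus\{0\}$ is connected.

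So there is $w\in K(x)$. As $f^0(x,-v)\ge0$, it follows from (3) that $f^0(x,-v-\varepsilon w)>0$ for every $\varepsilon>0$. Hence we can find $(y,u,t)$ arbitrarily near $(x,v,0)$ with $t>0$ and $f(y-tu)>f(y)$. By (4) and continuity we may arrange that $t<r_1$ and

$$f(y-r_1u)<f(y-tu),\qquad f(y-tu)>f(y),\qquad f(y)<f(y+r_2u).$$

Thus $f$ rises, falls and rises again along $y+\mathbb Ru$, contrary to the first paragraph.

Under the hypotheses of the last assertion, the line through $x$ and $y$ is not tangent at $y$, and $f$ increases beyond $y$ in the direction $y-x$. So $y-x\notin K(y)$, and therefore $x-y\in K(y)$. □

Our main result concerns the property

$$f^0(y,x-y)<0\quad\text{whenever } x\ne y \text{ and } f(x)\le f(y). \tag{S}$$

Since $f'_+\le f^0$, a function with this property is strictly pseudoconvex.

THEOREM 2.3. *Let $f$ be continuous on an open convex subset $C$ of a normed space of dimension at least two. The following are equivalent:*

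(a) *every point of $C$ has a neighbourhood in which no line is tangent at two distinct points;*

(b) *no line is tangent at two distinct points of $C$;*

(c) *$f$ or $-f$ has property* (S).

*In particular,* (a) *implies that $f$ or $-f$ is strictly pseudoconvex on $C$. If $f$ is locally Lipschitz, these conditions are also equivalent to*

(d) *$\partial f$ or $-\partial f$ is strictly quasimonotone on $C$.*

PROOF: Property (S) says that the line through two distinct points is not tangent at a point where the larger of the two values is taken. So (c) implies (b), and clearly (b) implies (a).

Assume (a). Cover $C$ by open balls contained in $C$ in which no line is tangent twice. Lemmas 2.2 and 2.1 apply to the restriction of $f$ to such a ball. Hence either every point of tangency in the ball is a strict local minimiser on the corresponding line, or every one is a strict local maximiser. The same lemmas show that every smaller ball contains a point of tangency. Thus the alternative is the same for any two balls which meet, and so for all the balls, because $C$ is connected. Replacing $f$ by $-f$ if necessary, we obtain:

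$$\text{if a line is tangent at } x, \text{ then } x \text{ is a strict local minimiser of } f \text{ on it.} \tag{5}$$

We show that (5) implies (S). If a line were tangent at two points $a\neq b$, then by (5) the maximum of $f$ on $[a,b]$ would be attained in $(a,b)$. The line would be tangent at a local maximiser, contrary to (5). So each $T(L)$ has at most one point. By Lemma 2.2 and (5), $f$ has no ridge and has at most one minimiser on each line. If $x\ne y$ and $f(x)\le f(y)$, then $y$ is not such a minimiser on the line through $x$ and $y$. The last assertion of Lemma 2.2 now gives (S).

Finally, let $f$ be locally Lipschitz. Since $\langle y^*,x-y\rangle\le f^0(y,x-y)$ for $y^*\in\partial f(y)$ and $\partial(-f)=-\partial f$, condition (c) implies (d). Condition (d) excludes (2), so it implies (b). □

The equivalence of (c) and (d) is essentially known [15]; the new content is that (a) suffices. In dimension at least two the theorem contains [13, Theorem 2.2]. Indeed, (1) implies (b), and it also fixes the sign in (c). To see this, take $x\ne y$ and $x^*\in\partial f(x)$ with $\langle x^*,y-x\rangle=0$. Then (1) gives $\langle y^*,x-y\rangle<0$ for all $y^*\in\partial f(y)$, so $-\partial f$ is not strictly quasimonotone.

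For pseudoconvexity, Luc [13, Theorem 2.3] assumes (1) only when $f(x)\ne f(y)$. This makes $f$ constant on each $T(L)$. Here too the sign can be dispensed with, but at the price of a compactness assumption.

THEOREM 2.4. *Let $f$ be continuous on an open convex subset of a normed space of dimension at least two. Assume that for every line $L$ the set $T(L)$ is compact and $f$ is constant on it. Then $f$ or $-f$ is pseudoconvex.*

PROOF: By Lemmas 2.2 and 2.1 we may suppose, after a change of sign, that $f$ has no ridge. If $f(x)<f(y)$, the last assertion of Lemma 2.2 gives $f'_+(y,x-y)\le f^0(y,x-y)<0$. □

Consider $f(x_1,x_2)=x_1x_2$ on the half-plane $x_1>0$. On each line it is a polynomial of degree at most two, and it is constant only on the line $x_2=0$. So this is the only line tangent at two points. Yet $f(1,3)=f(3,1)<f(2,2)$ and $f(1,-3)=f(3,-1)>f(2,-2)$, so neither $f$ nor $-f$ is quasiconvex. Nor is either pseudoconvex, as the lines through these triples are tangent at their middle points. Thus Theorem 2.3 does not tolerate even one exceptional line, and compactness cannot be omitted from Theorem 2.4.

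If a hyperplane is tangent at two points, then so is the line joining them. In dimension three or more it is therefore a weaker requirement to exclude only doubly tangent hyperplanes. For a locally Lipschitz function this means excluding (2) only for linearly dependent $x^*$ and $y^*$. The next theorem shows that in finite dimensions this is enough, once a sign is known at one point. Its proof uses a descent flow, as in [10], constructed in the manner of nonsmooth critical point theory [3].

THEOREM 2.5. *Let $f$ be continuous on an open convex set $C\subseteq\mathbb R^n$, $n\ge2$. Then $f$ has property* (S) *if and only if the following two conditions hold:*

(H1) *every point of $C$ has a neighbourhood in which no hyperplane is tangent at two distinct points;*

(H2) *the restriction of $f$ to some hyperplane has a local minimiser.*

*Under these conditions $f$ is strictly pseudoconvex, and if $f$ is locally Lipschitz then $\partial f$ is strictly quasimonotone.*

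PROOF: Put

$$Z=\{(x,\xi)\in C\times S^{n-1}:\langle\xi,v\rangle\le0\text{ for all }v\in K(x)\}.$$

If $(x,\xi)\in Z$, then $\langle\xi,\cdot\rangle<0$ on the open set $K(x)$, so $x+\xi^\perp$ is tangent at $x$. Conversely, if $E\ne\mathbb R^n$ and $x+E$ is tangent at $x$, then there is $\xi\perp E$ with $(x,\xi)\in Z$. This follows by separation if $K(x)\ne\emptyset$ and is trivial otherwise. Taking $E=\{0\}$, we see that there is a tangent hyperplane at every point.

If (S) holds, then (H1) follows from Theorem 2.3. Also each $x$ minimises $f$ on any hyperplane tangent at $x$, which gives (H2).

Now assume (H1) and (H2). By the upper semicontinuity of $f^0$, the set $Z$ is closed in $C\times S^{n-1}$. Its fibre over $x$ is the whole sphere if $K(x)=\emptyset$. Otherwise the fibre is the intersection of the sphere with a convex cone containing no line. So $Z\to C$ is a closed surjection with connected fibres, and $Z$ is connected. Let

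$$M=\{(x,\xi)\in Z: x\text{ is a local minimiser of } f \text{ on } x+\xi^\perp\}.$$

This set is nonempty by (H2). We shall prove that it is open and closed in $Z$.

Fix $p_0=(x_0,\xi_0)\in Z$. Choose $r>0$ so that the closed ball of radius $2r$ about $x_0$ lies in $C$ and no hyperplane is tangent at two of its points. For $p=(x,\xi)\in Z$ near $p_0$, choose linear isometries $R_p:\mathbb R^{n-1}\to\xi^\perp$ depending continuously on $p$. For $|z|\le r$ and $w\in\mathbb R^{n-1}$ set

$$g_p(z)=f(x+R_pz)-f(x),\qquad h_p(z,w)=f^0(x+R_pz,R_pw).$$

The first function is continuous in $(p,z)$ and the second is upper semicontinuous in $(p,z,w)$. Since $x+\xi^\perp$ is already tangent at $x$,

$$\text{for } 0<|z|\le r\text{ there is a unit vector } w \text{ with } h_p(z,w)<0. \tag{6}$$

In particular $g_p$ has no local minimiser in $\Omega=\{z:0<|z|<r\}$. It follows that if $p\in M$, then $0$ is a strict local minimiser of $g_p$.

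Suppose that $p_0\in M$. Choose $s\in(0,r)$ with $g_{p_0}>0$ on the sphere $|z|=s$. For $p$ near $p_0$ we still have $g_p>0$ there. The minimum of $g_p$ over $|z|\le s$ is then attained in the interior, and hence at $0$. Thus $M$ is open.

Suppose next that $p_0$ lies in the closure of $M$. Let $A=\{z:r/3\le|z|\le2r/3\}$. By (6) at $p_0$, upper semicontinuity and compactness, there are $\beta>0$ and a neighbourhood $N$ of $p_0$ in $Z$ with the following property: for every $p\in N$ and $z\in A$ some unit vector $w$ satisfies $h_p(z,w)<-\beta$. Choose $\rho\in(0,r/3)$ and shrink $N$ so that

$$g_p(z)<\beta r/3\qquad(p\in N,\ |z|<\rho). \tag{7}$$

We claim that $g_p\ge0$ on $D=\{z:|z|<\rho\}$ for every $p\in N\cap M$. Letting $p\to p_0$ will then give $p_0\in M$.

Fix such a $p$ and drop the subscript. Each point of $\Omega$ has an open neighbourhood in $\Omega$ on which $h(\cdot,w)<0$ for a fixed unit vector $w$. For points of $A$ we arrange that $h(\cdot,w)<-\beta$ on this neighbourhood. For other points we take the neighbourhood disjoint from $A$. A smooth partition of unity and (3) yield a smooth vector field $V$ on $\Omega$ such that

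$$|V|\le1,\qquad h(z,V(z))<0\ \text{ on }\Omega,\qquad h(z,V(z))<-\beta\ \text{ on }A.$$

For $z\in D\setminus\{0\}$ let $\gamma_z$ be the maximal forward integral curve of $V$ in $\Omega$ starting at $z$. The continuous function $g\circ\gamma_z$ has upper right Dini derivative at most $h(\gamma_z,V(\gamma_z))$. So it decreases, and it does so at rate at least $\beta$ while the curve is in $A$.

Since $p\in M$, we can choose $s\in(0,\rho)$ with $g>0$ on $0<|z|\le s$. Let $m$ be the minimum of $g$ on $|z|=s$, and put

$$W=\{z:|z|<s,\ g(z)<m\}.$$

This is an open neighbourhood of $0$. A curve $\gamma_z$ which enters $W$ cannot leave it, so $g$ is positive along the whole of such a curve. Let $P$ consist of $0$ and those $z\in D\setminus\{0\}$ for which $\gamma_z$ meets $W$. Let $Q$ consist of those $z\in D\setminus\{0\}$ for which $\gamma_z$ meets $\{g<0\}$. These sets are disjoint. They are open, by continuous dependence on initial values and because $W\subseteq P$.

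We check that they cover $D$. Let $z\in D\setminus Q$, $z\ne0$, so that $g\ge0$ along $\gamma_z$. The curve cannot cross $A$: this would take time at least $r/3$ and lower $g$ by at least $\beta r/3$, contrary to (7). If the curve did not meet $W$, it would therefore stay in the compact subset $\{|z|\le2r/3\}\setminus W$ of $\Omega$ and be defined for all positive times. On this subset the upper semicontinuous function $h(\cdot,V(\cdot))$ has a negative upper bound. Hence $g\circ\gamma_z$ would tend to $-\infty$, a contradiction. So $z\in P$.

As $D$ is connected and $0\in P$, we conclude that $D=P$. Hence $g\ge0$ on $D$, which proves the claim.

Thus $M$ is also closed, and $M=Z$. A line tangent at $x$ is contained in a hyperplane $x+\xi^\perp$ with $(x,\xi)\in Z$, and $x$ is a strict local minimiser on this hyperplane. So (5) holds, and we saw in the proof of Theorem 2.3 that (5) implies (S). The last assertions follow from (S) as before. □

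Condition (H2) holds, for example, whenever $f$ has a local minimiser in $C$. To recover the sufficiency part of Ball's theorem, let $g$ be of class $C^1$ and put $f(x,t)=g(x)-t$. Local injectivity of $\nabla g$ gives (H1), and a local supporting hyperplane gives (H2). Property (S) at the points $(x,g(x))$ and $(y,g(y))$ reads $\langle\nabla g(y),x-y\rangle<g(x)-g(y)$, so $g$ is strictly convex.

In contrast with Theorem 2.3, condition (H1) alone does not give the conclusion even up to sign. The function $x_3-x_1x_2$ on $\mathbb R^3$ has gradient $(-x_2,-x_1,1)$, so no plane is tangent at two points. But its restrictions to the lines $t\mapsto(t,\pm t,0)$ are $\mp t^2$.

Finite dimension is also essential in Theorem 2.5. On $\ell^2\times\mathbb R$ consider the smooth function

$$f(u,t)=\sum_{k\ge1}4^{-k}u_k^2+\sigma(u)^2-\sigma(u)^4-t,\qquad\sigma(u)=\sum_{k\ge1}2^{-k}u_k.$$

If a hyperplane is tangent at $(u,t)$ and $(u',t')$, the two gradients are proportional, and hence equal since both have last coordinate $-1$. This gives $u_k-u_k'=c\,2^k$ with $c$ independent of $k$. So $u=u'$, and then (2) gives $t=t'$. Thus (H1) holds. So does (H2), because the origin is a local minimiser on the hyperplane $t=0$. However, if $e_1$ is the first unit vector, then $f(\lambda e_1,0)=\lambda^2/2-\lambda^4/16$. Neither this function of $\lambda$ nor its negative is pseudoconvex.

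## 3. Directional derivatives

Property (S) is stronger than strict pseudoconvexity. To see this we adapt an example from [13]. Let $\varphi(t)=t$ for $t\le0$ and $\varphi(t)=t^2$ for $t>0$. The function $\varphi(|x|-1)$ on the Euclidean plane is strictly pseudoconvex, because the left derivative of $\varphi$ is everywhere positive. Yet $0$ is a subgradient at every point of the unit circle, so (S) fails. An exact characterisation is obtained by passing to Dini derivatives.

In this section $X$ is again any real topological vector space of dimension at least two. Call a point $x$ of a line $L$ with direction $v$ *stationary on $L$* if either $x$ is a local maximiser of $f$ on $L$, or

$$f'_+(x,v)\ge0\quad\text{and}\quad f'_+(x,-v)\ge0.$$

Every local extremum on $L$ is stationary. A continuous function with no local extremum in an open interval is strictly monotone there. Hence, if $f$ is continuous on lines and no line has two stationary points, then Lemma 2.1 applies, and all bottoms and tops are single points.

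THEOREM 3.1. *Assume that $f$ is continuous on every line. Then $f$ is strictly pseudoconvex if and only if no line has two stationary points and the restriction of $f$ to some line has a local minimiser.*

PROOF: Let $f$ be strictly pseudoconvex. Suppose that $y$ is a local maximiser on a line, and choose a segment with $y\in(a,b)$ and $f\le f(y)$ on $[a,b]$. Let $c$ and $d$ minimise $f$ on $[a,y]$ and $[y,b]$ respectively. Since $f'_+(y,a-y)<0$ and $f'_+(y,b-y)<0$, both differ from $y$. By symmetry we may assume that $f(c)\le f(d)$. Then $f'_+(d,c-d)<0$, contrary to the choice of $d$. So no line has a local maximiser.

It follows that if $x\ne y$ and $f(x)\le f(y)$, then $y$ is not stationary on the line through $x$ and $y$. Thus no line has two stationary points. As there is no ridge, Lemma 2.1 provides a valley, and with it a local minimiser on a line.

Conversely, assume the two conditions. Then $f$ has a valley, and so by Lemma 2.1 it has no ridge. Hence $f$ is strictly quasiconvex. Let $x\ne y$ and $f(x)\le f(y)$.

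Suppose first that $f(x)=f(y)$. The line through $x$ and $y$ is then a valley whose bottom lies in $(x,y)$. The bottom is stationary, so $y$ is not. Since $f$ increases beyond $y$, we have $f'_+(y,y-x)\ge0$. Therefore $f'_+(y,x-y)<0$.

Now suppose that $f(x)<f(y)$. Take $a\in C$ on the same line beyond $y$; strict quasiconvexity gives $f(a)>f(y)$. Take $b\in C$ off this line. The path $[x,b]\cup[b,a]$ avoids $y$, and by continuity on lines it contains a point $y'$ with $f(y')=f(y)$. By the first case there is $\beta>0$ such that

$$f(y+s(y'-y))\le f(y)-\beta s\quad\text{for all small } s>0. \tag{8}$$

Prolong the segment $[y',x]$ slightly beyond $x$ to a point $m$ with $f(m)<f(y)$, and write $x=\theta y'+(1-\theta)m$ with $0<\theta<1$. For small $t>0$ put $s=t\theta/(1-t(1-\theta))$. Then $s\ge t\theta$ and

$$y+t(x-y)=t(1-\theta)\,m+\big(1-t(1-\theta)\big)\big(y+s(y'-y)\big).$$

Quasiconvexity and (8) give, for all small $t>0$,

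$$f(y+t(x-y))\le\max\{f(m),\,f(y)-\beta s\}\le f(y)-\beta\theta t.$$

Hence $f'_+(y,x-y)<0$. □

When the derivative $f'(x,v)$ along each line exists, the criterion becomes symmetric in $f$ and $-f$. No continuity of this derivative is needed.

COROLLARY 3.2. *Assume that $f$ is differentiable on every line. Then $f$ or $-f$ is strictly pseudoconvex if and only if there are no distinct $x,y\in C$ with*

$$f'(x,y-x)=f'(y,x-y)=0.$$

PROOF: For both $f$ and $-f$, the stationary points on a line are the zeros of the derivative along it. Necessity therefore follows from Theorem 3.1. Conversely, if the condition holds, then by Lemma 2.1 one of $f$ and $-f$ has a valley, and Theorem 3.1 applies to that function. □

Finally, the assumption $\dim X\ge2$ cannot be removed. The function $t^3$ on $\mathbb R$ has a single stationary point, so it satisfies condition (b) of Theorem 2.3 and the conditions of Theorem 2.4 and Corollary 3.2. Yet neither it nor its negative is pseudoconvex.
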